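# Exact Depth Bounds for Convex Potential Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex potential flow is a composition of gradients of convex functions, that is, of optimal transport maps. One such layer can match two densities. Representing a prescribed mapping between them takes more layers, and in the known factorization theorems their number depends on the mapping.

We determine the depth that is needed, up to an absolute constant. For every $d\ge 3$, each orientation-preserving diffeomorphism of $\mathbb R^d$ is exactly equal, on any compact set, to a composition of $O(d)$ layers, and $d$ layers are necessary. The equality holds on all of $\mathbb R^d$ if the mapping has a compactly supported isotopy to the identity. For $d=2$, no fixed depth suffices, even for uniform approximation. This settles, in Euclidean space, the question of a uniform bound in the nonlinear version of Ballantine's theorem. It also bounds the depth of exact autoregressive flows.

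## 1. Introduction

Normalizing flows build an invertible mapping from layers of a restricted form. In the convex potential flows of Huang et al. (2021), a layer is the gradient of a convex function. By Brenier's theorem (Brenier, 1991), a single gradient map can produce any target density. In representation learning or shape registration, however, the object of interest is the mapping itself, and most mappings are not gradients.

The linear case is understood. Ballantine (1968) showed that every real matrix with a positive determinant is a product of five symmetric positive definite matrices. Koehler et al. (2021) proved a similar constant bound for linear coupling layers.

In the nonlinear case, the known constructions use more layers as the target becomes more complicated. Bartlett et al. (2018) factor smooth invertible mappings into near-identity mappings. Teshima et al. (2020) factor diffeomorphisms, on compact sets, into finitely many single-coordinate mappings. For optimal transport maps on a closed manifold, Abdelgalil and Georgiou (2026a) showed that finite compositions are dense among the diffeomorphisms isotopic to the identity (see also Kazandjian et al., 2026). They asked whether the factorization can be exact, and singled out a *uniform bound* on the number of factors as the key to a control problem of Brockett (2007). They later proved exactness, with a number of factors that may depend on the diffeomorphism (Abdelgalil and Georgiou, 2026b).

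There is reason to doubt that a uniform bound exists. A layer turns the segment between two points by less than a right angle, whereas a diffeomorphism can wind points around each other many times. In three dimensions, it can also tie any number of knots in a tube. We show that the first obstruction is confined to the plane and that the second can be overcome. What remains is a count of degrees of freedom: a mapping consists of $d$ functions, and each layer supplies one.

## 2. Contributions

1. Thm. 1 shows that the depth required for exact representation is $\Theta(d)$ for all $d\ge3$. The bound is independent of the mapping and of the compact set.
2. The result includes $d=3$, where curves cannot be separated by general position. Lem. 9 shows that any finite family of disjoint arcs in $\mathbb R^3$ can be straightened by a bounded number of layers.
3. In Sec. 6, we derive a factorization on all of $\mathbb R^d$, universality of neural convex potential flows at a fixed depth, and an exact representation by $O(d^2)$ autoregressive layers.
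4. In Sec. 7, we show that no depth bound holds in the plane.

## 3. Background

### 3.1 Terminology and Notations

Smooth means $C^\infty$, and a *diffeomorphism* is a smooth diffeomorphism of $\mathbb R^d$ onto itself. We write $FG$ for $F\circ G$, and $DF$ and $D^2\varphi$ for the Jacobian and the Hessian. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The notation $M\succ0$ means that $M$ is symmetric positive definite. The group $GL_n^+$ consists of the real $n\times n$ matrices with a positive determinant.

We set $n=d-1$, write points as $x=(b,t)\in\mathbb R^n\times\mathbb R$, and let $\pi(b,t)=b$. The *axis* is $\{0\}\times\mathbb R$. An *arc* is a smoothly embedded compact interval. A diffeomorphism is *single-coordinate* if it preserves all coordinates but one.

### 3.2 Convex Potential Flows

A *layer* is a diffeomorphism $T=\nabla\varphi$ with $D^2\varphi\succ0$ everywhere. The gradient of any smooth, strongly convex function is a layer. The inverse of a layer is the layer $\nabla\varphi^*$, where $\varphi^*$ is the convex conjugate. If $\mu$ has a compactly supported density, then $T$ is the optimal transport map from $\mu$ to $T_\#\mu$ for the quadratic cost.

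## 4. Problem Setup

Let $\mathcal D(d)$ be the least $k$ with the following property. For every orientation-preserving diffeomorphism $F$ and every compact $K\subset\mathbb R^d$, there are layers $T_1,\dots,T_k$ such that
$$F=T_k\cdots T_1\quad\text{on }K .$$
We set $\mathcal D(d)=\infty$ if there is no such $k$. No auxiliary coordinates are allowed. Clearly, $\mathcal D(1)=1$.

### 4.1 Affine Mappings are Almost Free

A *word of length $k$* is a composition of $k$ layers and any number of invertible affine mappings. The *length* $\ell(F)$ of a diffeomorphism is the least $k$ such that, on every compact set, $F$ agrees with some word of length $k$. We have
$$\ell(FG)\le\ell(F)+\ell(G),\qquad \ell(F^{-1})=\ell(F).$$

If $A(x)=Bx+a$, then $\nabla\varphi\circ A=B^{-\top}\nabla(\varphi\circ A)$, and $\nabla(\varphi\circ A)$ is a layer. Hence, the affine factors of a word can be collected into one final factor. If the word preserves orientation, Ballantine's theorem expresses this factor by five layers. Therefore,
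$$\mathcal D(d)\le 5+\sup_F\ell(F).\tag{1}$$

## 5. Depth Bounds for Exact Representation

### 5.1 Depth Bounds

**Theorem 1 (Exact Depth).** *For every $d\ge3$, we have $\mathcal D(d)=\Theta(d)$. Specifically,*
$$d\le\mathcal D(d)\le236\,d\quad(d\ge4),\qquad 3\le\mathcal D(3)\le7261 .$$

The proof is given in Appendix A. We did not optimize the constants.

### 5.2 Analyzing the Bound

Near one point, $F$ is almost affine and costs $O(d)$ layers. If $R$ compresses $K$ into that neighborhood, we can use the identity
$$F=(FRF^{-1})^{-1}\,F\,R .$$
It therefore suffices to find a compression $R$ for which both $R$ and $FRF^{-1}$ are short. This plan is related to engulfing (Stallings, 1962) and to the displacement arguments of Burago et al. (2008) and Tsuboi (2008). The latter concern norms that are invariant under conjugation. For $\ell$, controlling a conjugate is the main difficulty.

We let $R$ slide points along lines, and split it into $2d-1$ pieces, each supported in disjoint narrow tubes. The images of the tubes under $F$ are long and curved. We make them thin and straight, slide along them, and undo the straightening.

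An exact straightening would cost order $d$ layers per piece, and order $d^2$ in total. We straighten only to first order, which takes a number of layers independent of $d$. The errors of all the pieces are then corrected together, at a single cost of $2d$ layers.

For $d\ge4$, the centers of the tubes can be straightened by general position. For $d=3$, we use the construction twice. We first apply it to mappings that preserve a coordinate, whose tubes follow planar curves. We then use these mappings to untie arbitrary arcs.

## 6. Consequences of the Bound

The first consequence is the nonlinear form of Ballantine's theorem, with a uniform bound.

**Corollary 1.** *Let $d\ge3$, and let $F$ be connected to the identity by a compactly supported smooth isotopy. Then $F$ is a composition of at most $16\mathcal D(d)+8$ layers on all of $\mathbb R^d$.*

The second applies, for example, to input-convex networks with softplus activations, whose density is shown by Huang et al. (2021).

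**Corollary 2.** *Let $d\ge3$. Let $\mathcal N$ be a class of differentiable convex functions on $\mathbb R^d$ that is dense among convex functions for locally uniform convergence. Then compositions of $\mathcal D(d)$ gradients of members of $\mathcal N$ approximate every orientation-preserving diffeomorphism uniformly on compact sets.*

An *autoregressive layer* is a diffeomorphism whose Jacobian, in some ordering of the coordinates, is everywhere triangular with a positive diagonal. An increasing single-coordinate mapping is a special case.

**Corollary 3.** *Let $d\ge3$. On any compact set, every orientation-preserving diffeomorphism equals a composition of $d\,\mathcal D(d)=O(d^2)$ increasing single-coordinate mappings.*

## 7. The Planar Case

We say that a homeomorphism $T$ *reverses no chord* if $T(x)-T(x')$ is never a negative multiple of $x-x'\neq0$. Both convex potential layers and autoregressive layers have this property. Spirals are a classical source of lower bounds for planar factorizations (Freedman and He, 1988), and they give one here as well.

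**Theorem 2.** *Identify $\mathbb R^2$ with $\mathbb C$ and let $F_N(x)=e^{iN|x|^2}x$. Let $G$ be a composition of $k$ homeomorphisms that reverse no chord. If $|G-F_N|<1/4$ on the closed unit disc, then*
$$k\ge\frac{3N}{8\pi}-\frac12 .$$
*In particular, $\mathcal D(2)=\infty$.*

## 8. Conclusions

The exact depth of convex potential flows is one on the line, infinite in the plane, and of order $d$ in every higher dimension. The construction does not control the conditioning of the layers. At a fixed depth, no uniform control is possible, since the target may be arbitrarily ill-conditioned.

We have not treated closed manifolds, or equality on all of $\mathbb R^d$ without compact support. The best constant in Thm. 1 remains open, as does the question of whether $O(d)$ autoregressive layers suffice.

## Appendix A. Proofs of the Main Results

### A.1 Useful Lemmas

**Lemma 1.** *Let $\varphi:\mathbb R^d\to\mathbb R$.*

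*(a) If $\varphi$ is smooth and $D^2\varphi\succ0$ on $\{|x|\le2r\}$, then $\varphi$ agrees on $\{|x|\le r\}$ with a smooth, strongly convex function that has a bounded Hessian.*

*(b) If $\varphi$ is strongly convex, and smooth near a compact set $K$, then some layer equals $\nabla\varphi$ near $K$.*

**Proof.** (a) Let $\chi$ be a compactly supported cutoff equal to $1$ near $\{|x|\le2r\}$. Let $w$ be smooth, with $w=0$ on $[0,r]$, $w''>0$ on $(r,\infty)$ and $w''=1$ on $[2r,\infty)$. The function $w(|x|)$ is convex. For $|x|\ge2r$, its Hessian lies between two positive multiples of the identity. Take $\chi\varphi+\Lambda w(|x|)$ with $\Lambda$ large.

(b) Let $\chi$ be a cutoff equal to $1$ near $K$, compactly supported in the open set where $\varphi$ is smooth. The mollifications $\varphi_\delta$ keep the modulus of strong convexity, and converge to $\varphi$ in $C^2$ on $\operatorname{supp}\chi$. Take the gradient of $\varphi_\delta+\chi(\varphi-\varphi_\delta)$ with $\delta$ small. ∎

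The next lemma lists the basic moves. The splitting in part (c) is classical, and is also used by Teshima et al. (2020).

**Lemma 2.** *(a) A single-coordinate diffeomorphism has length at most $2$.*

*(b) If $P(t)\succ0$ and $v(t)$ are smooth, then $(b,t)\mapsto(P(t)b+v(t),t)$ has length at most $2$.*

*(c) If $F$ is smooth and $\sup\|DF-\mathrm{Id}\|<1$, then $F$ is a diffeomorphism and $\ell(F)\le2d$.*

**Proof.** Split the coordinates as $x=(p,p')$, and consider a diffeomorphism $(p,p')\mapsto(\nabla_p\psi,p')$ with $D_p^2\psi\succ0$. Case (b) has this form. So does case (a), after a reflection if necessary, with $\psi$ a primitive of the modified coordinate.

On a given ball, choose $\alpha$ such that $\alpha D_p^2\psi\succeq2\,\mathrm{Id}$. For $\Lambda$ large,
$$\Phi=\alpha\psi-\tfrac12|p|^2+\tfrac\Lambda2|p'|^2$$
has a positive definite Hessian there. Modify $\Phi$ by Lem. 1(a). Then $T=\nabla\Phi$ and $T'=\nabla(\Phi^*+\frac12|p|^2)$ are layers, and on the ball of half the radius,
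$$T'T(p,p')=(p+\nabla_p\Phi,\;p')=(\alpha\nabla_p\psi,\;p').$$
A linear mapping removes $\alpha$. This proves (a) and (b).

For (c), each $F^{(i)}=(F_1,\dots,F_i,x_{i+1},\dots,x_d)$ differs from the identity by a contraction, and is therefore a diffeomorphism. The $d$ mappings $F^{(i)}(F^{(i-1)})^{-1}$ are single-coordinate, and their composition is $F$. ∎

Three layers can apply a gradient step in a different metric on each cube of a grid.

**Lemma 3.** *Let $f$ be smooth and compactly supported in the union of the open cubes of a cubical grid. Let $M(y)=M_Q\succ0$ be constant on each cube $Q$, with $M_Q^{-1}+D^2f\succ0$ on $Q$. Then $\sigma(y)=y+M(y)\nabla f(y)$ is a diffeomorphism, and $\ell(\sigma)\le3$.*

**Proof.** Let $K_Q=Q\cap\operatorname{supp}f$. The mapping $y\mapsto y+M_Q\nabla(f1_Q)(y)$ is $M_Q$ times the gradient of a strongly convex function. It is thus a diffeomorphism, supported in $K_Q$. Hence, $\sigma$ is a diffeomorphism that preserves each $K_Q$.

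Let $y_Q$ be the center of $Q$. Taking the maximum over the finitely many cubes with $K_Q\ne\emptyset$, define
$$\varphi(y)=\max_Q\Big\{\langle y_Q,y\rangle-\tfrac12|y_Q|^2+\tfrac\delta2\big\langle M_Q^{-1/2}(y-y_Q),\,y-y_Q\big\rangle\Big\}.$$
This function is strongly convex. The cubes are the Voronoi cells of their centers, so for small $\delta>0$, the term of $Q$ is strictly the largest near $K_Q$. Lem. 1(b) gives a layer $g$ with $g(y)=y_Q+\delta M_Q^{-1/2}(y-y_Q)$ near each $K_Q$. Therefore,
$$g\sigma g^{-1}=\mathrm{Id}+\delta^2\nabla(f\circ g^{-1}).$$
Its Jacobian is $\mathrm{Id}+M_Q^{1/2}D^2f\,M_Q^{1/2}\succ0$ on $g(K_Q)$, and the identity elsewhere. So $g\sigma g^{-1}$ is a layer. ∎

We can also prescribe the derivative along a segment, regardless of how often it twists.

**Lemma 4.** *Let $d\ge3$, let $I$ be a compact interval and let $A:I\to GL_n^+$ be smooth. There is a diffeomorphism $G$ with $\ell(G)\le46$, such that $G(0,t)=(0,t)$ and $DG(0,t)=\operatorname{diag}(A(t),1)$ for $t\in I$.*

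**Proof.** We say that $G$ *realizes* a path $A$ if it fixes $\{0\}\times I$ pointwise and $D_b(\pi G)(0,t)=A(t)$. Compositions realize products. By Lem. 2(b), a positive definite path costs length $2$.

*Triangular paths cost $6$.* Let $U(t)$ be triangular with a positive diagonal. Choose a positive diagonal path $\Delta(t)$ such that the diagonal part of $\Delta U$ is $D_0=\operatorname{diag}(1,\dots,n)$. The eigenvalues are distinct, so $\Delta U=VD_0V^{-1}$ for a smooth unit triangular path $V$. Thus,
$$U=\Delta^{-1}\,(VV^\top)\,(V^{-\top}D_0V^{-1})$$
is a product of three positive definite paths.

*Rotations in a coordinate plane cost $12$.* Let $\theta:\mathbb R\to\mathbb R$ be smooth with $\theta'>0$, and let $p(t)=e^{\theta(t)}(\cos\theta(t),\sin\theta(t))$ in that plane of $\mathbb R^n$. This curve is embedded. Using a tubular neighborhood, choose a smooth $z:\mathbb R^n\to\mathbb R$ with $z(p(t))=t$ and $\nabla z(p(t))=p'(t)/|p'(t)|^2$ for $t\in I$. Apply, in order,
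$$(b,t)\mapsto(b+p(t),t),\qquad(b,t)\mapsto(b,2z(b)-t),\qquad(b,t)\mapsto(b-p(t),t).$$
This composition has length at most $6$. It realizes the reflection $\mathrm{Id}-2uu^\top$, where $u=p'/|p'|$ has the angle $\theta+45^\circ$. Two such reflections realize the rotation by $2(\theta_1-\theta_2)$. Every smooth function on $I$ has this form with $\theta_1',\theta_2'>0$.

*General paths.* We use the elimination argument of Dennis and Vaserstein (1988). We claim that the paths
$$U_1L_1\operatorname{diag}(\mathrm{Id}_{n-2},B)\,U_2\tag{2}$$
are uniformly dense among smooth paths of invertible matrices. Here $U_1,U_2$ are unit upper triangular, $L_1$ is unit lower triangular, and $B$ is $2\times2$ and invertible.

This is trivial for $n=2$. For $n\ge3$, entries $2,\dots,n$ of the first column form a curve $a(t)$ in $\mathbb R^{n-1}$. After adding a small constant vector, this curve avoids $0$. Add the other rows to the first, with the coefficients $(1-A_{11})a/|a|^2$, so that the upper left entry becomes $1$. Elimination now writes the perturbed path as $u\,l\operatorname{diag}(1,A')\,u'$. The factors $u,u'$ are unit triangular and differ from the identity only in the first row, and $l$ is unit triangular and differs from it only in the first column. Approximate $A'$ by induction. Matrices $\operatorname{diag}(1,U)$ normalize the group of matrices of the form $l$, so the product has the form of Eq. 2.

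Consequently, $A$ is a path as in Eq. 2, with $\det B>0$, times a path near the identity. The latter has a smooth LU decomposition with positive diagonals. The path $B$ is a rotation path times a positive definite path. The total cost is $5\cdot6+12+2=44$.

The resulting mapping has the derivative $\begin{pmatrix}A&0\\w^\top&1\end{pmatrix}$ along the segment, for some $w(t)$. Extend $w$ with compact support, and precompose with $(b,t)\mapsto(b,\,t-\chi(b/r)\langle w(t),b\rangle)$, where $\chi$ is a cutoff equal to $1$ near $0$. For small $r$, this is a single-coordinate diffeomorphism, and it removes $w$. ∎

We call a finite disjoint union $\Gamma$ of arcs *$k$-straightenable* if a diffeomorphism of length at most $k$ maps $\Gamma$ into the axis.

**Lemma 5.** *(a) If a linear projection onto a hyperplane embeds $\Gamma$, then $\Gamma$ is $4$-straightenable.*

*(b) For $d\ge4$, every $\Gamma$ is $4$-straightenable.*

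*(c) For $d=3$, if each arc of $\Gamma$ lies in a plane $\{x_1=\mathrm{const}\}$, then $\Gamma$ is $6$-straightenable.*

**Proof.** (a) We may assume that the projection is $\pi$. Choose a smooth embedding $h:\Gamma\to\mathbb R$, and a smooth $a:\mathbb R^n\to\mathbb R$ with $a(b)=h(b,t)-t$ on $\Gamma$. The shear $(b,t)\mapsto(b,t+a(b))$ turns $\Gamma$ into a graph $b=v(t)$ over $h(\Gamma)$. Extend $v$ smoothly and subtract it, using Lem. 2(b).

(b) The chord and tangent directions are smooth images of manifolds of dimension at most two. They form a null set in $S^{d-1}$. Project along any other direction.

(c) By Lem. 2(b), with $x_1$ as the parameter, we can translate the finitely many planes within themselves until the arcs have disjoint projections along $x_1$. Then apply (a). ∎

### A.2 The Sliding Lemma

The following lemma is the main step. Its proof uses the shifted grids familiar from the superposition theorem (see Ostrand, 1965).

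**Lemma 6.** *Let $d\ge3$. Let $J$ be a diffeomorphism such that $J(S\times I)$ is $k$-straightenable for every finite $S\subset\mathbb R^n$ and every compact interval $I$. Let $R$ be a compactly supported diffeomorphism with $\pi R=\pi$. Then $R$ is a uniform limit of diffeomorphisms $\tilde R$ that satisfy*
$$\ell(\tilde R)\le2d+2,\qquad\ell(J\tilde RJ^{-1})\le(2d-1)(2k+108).$$

**Proof.** Choose a closed cube $W\subset\mathbb R^n$ and a compact interval $I$, such that $R$ is supported in the interior of $W\times I$. Let $W_s$ and $I_s$ be their enlargements by $s$ on each side. Let $L\ge1$ be a bi-Lipschitz constant of $J$ on $X=W_2\times I_2$. We denote
$$q=\pi J^{-1},\qquad m=2n+1,\qquad\lambda=\frac1{16mL^2\sqrt n},\qquad a_i=\frac12-\frac{4-i}{8m}\quad(0\le i\le3).$$
Choose $\varrho>0$ such that every cube $Q$ of side $\varrho$ has a matrix $M_Q\succ0$ with
$$\|Dq(y)\,M_Q\,Dq(y)^\top-\mathrm{Id}\|\le\lambda\qquad\text{for }y\in Q\cap J(X).\tag{3}$$
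This is possible by uniform continuity. Indeed, take $M_Q=DJ\,DJ^\top$ at a point of $X\cap J^{-1}(Q)$, and use $Dq\,DJ=\pi$.

Below, $\varepsilon>0$ is sufficiently small. The constants in $O(\cdot)$ may depend on $J$, $R$ and $d$, but not on $\varepsilon$.

**Step 1: Coarse grids.** For each $j=1,\dots,m$, take two translates of the grid of side $\varrho$ in $\mathbb R^d$. Let $Y_j^1$ and $Y_j^2$ be the unions of their walls. Call $b\in\mathbb R^n$ *$j$-clear* if $J(\{b\}\times I_1)$ misses $Y_j^1\cap Y_j^2$. This is an open condition on $b$.

For almost all translations, every $b$ fails to be clear for at most $n$ indices. To see this, suppose that $b$ fails for $n+1$ indices $j$, at parameters $t_j$. Then $2n+2$ distinct coordinates of the translation vectors are equal, modulo $\varrho$, to coordinates of the points $J(b,t_j)$. These are smooth functions of only $2n+1$ variables. Hence, the translations lie in a countable union of null sets.

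Fix translations outside this union. By compactness, there are smooth functions $\omega_j\ge0$, compactly supported among the $j$-clear interior points of $W_1$, such that at least $n+1$ of them are positive at each point of $W$.

**Step 2: Splitting $R$.** Let $\vartheta\ge0$ be smooth and $\mathbb Z^n$-periodic, equal to $1$ on $[-a_0,a_0]^n$ and supported in $[-a_1,a_1]^n+\mathbb Z^n$. With $\mathbf 1=(1,\dots,1)$, let
$$\xi_j(b)=\omega_j(b)\,\vartheta(b/\varepsilon-j\mathbf 1/m).$$
Each coordinate of $b/\varepsilon-j\mathbf 1/m$ lies outside $[-a_0,a_0]+\mathbb Z$ for at most one $j$. The second factor is therefore $1$ for all but at most $n$ indices. It follows that $\sum_j\xi_j$ has a positive lower bound on $W$ that is independent of $\varepsilon$.

Write $R(b,t)=(b,h(b,t))$, where $\partial_th>0$. For $0\le j\le m$, define
$$P_j(b,t)=\Big(b,\;t+\frac{\xi_1(b)+\dots+\xi_j(b)}{\xi_1(b)+\dots+\xi_m(b)}\,\big(h(b,t)-t\big)\Big)$$
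for $b\in W$, and $P_j=\mathrm{Id}$ elsewhere. The last component has a $t$-derivative of at least $\min(1,\inf\partial_th)>0$, so $P_j$ is a diffeomorphism. Let $R_j=P_jP_{j-1}^{-1}$. Then $R=R_m\cdots R_1$, $\pi R_j=\pi$, and $R_j$ is supported in $\operatorname{supp}\xi_j\times I$.

For a mapping $P$, let $P^\varepsilon$ denote the same mapping written in the coordinates $(b/\varepsilon,t)$, in both its domain and its range. By the formula above, $R_j^\varepsilon$, $R^\varepsilon$ and their inverses have first and second derivatives bounded independently of $\varepsilon$.

In Steps 3–5, we fix $j$. Let $C\subset W_1$ be a compact neighborhood of $\operatorname{supp}\omega_j$ that consists of $j$-clear points. Let $S=C\cap\varepsilon(\mathbb Z^n+j\mathbf 1/m)$. For $c\in S$, define the boxes
$$U_c'=(c+\varepsilon[-a_1,a_1]^n)\times I,\qquad U_c=(c+\varepsilon[-a_2,a_2]^n)\times I_{1/2}.$$
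The boxes $U_c$ are disjoint, and $R_j$ is supported in $\bigcup_{c\in S}U'_c$. We denote $\gamma_c(t)=J(c,t)$ for $t\in I_1$, and $\Gamma=J(S\times I_1)$.

**Step 3: Narrowing the tubes by a fixed factor.** Since $C$ is $j$-clear, there are smooth $\mu_1,\mu_2:\mathbb R^d\to[0,1]$, independent of $\varepsilon$, such that $\mu_r$ is compactly supported in $J(X)\setminus Y_j^r$ and $\max(\mu_1,\mu_2)=1$ on $J(C\times I_1)$.

Let $\psi$ be smooth and $1$-periodic, with $\psi''\le1$ and $\psi(s)=s^2/2$ near $[-a_3,a_3]$. It is obtained by mollifying $\frac12\operatorname{dist}(s,\mathbb Z)^2$ and subtracting a constant. For $r=1,2$, let
$$f_r(y)=-(1-\lambda)\,\varepsilon^2\mu_r(y)\sum_{i=1}^n\psi\big(q_i(y)/\varepsilon-j/m\big),\qquad\sigma_r=\mathrm{Id}+M_r\nabla f_r,$$
where $M_r=M_Q$ on each cube $Q$ of the $r$-th grid. We have $D^2f_r\succeq-(1-\lambda)Dq^\top Dq-O(\varepsilon)\mathrm{Id}$. By Eq. 3,
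$$\mathrm{Id}+M_r^{1/2}D^2f_r\,M_r^{1/2}\succeq\big(1-(1-\lambda)(1+\lambda)-O(\varepsilon)\big)\mathrm{Id}\succ0 .$$
By Lem. 3, $\sigma=\sigma_2\sigma_1$ is a diffeomorphism with $\ell(\sigma)\le6$.

If $c\in S$ and $|q(y)-c|_\infty\le\varepsilon a_3$, then $\sigma_r(y)$ is equal to
$$\sigma_{r,c}(y)=y-\tfrac{1-\lambda}2\,M_r(y)\,\nabla\big(\mu_r\,|q-c|^2\big)(y).$$
This formula does not involve $\varepsilon$. It is smooth in $(c,y)$, and it fixes $\gamma_c$ pointwise. For every $c\in C$, at the point $\gamma_c(t)$, we have
$$Dq\,D\sigma_{r,c}=A_{r,c}(t)\,Dq,\qquad A_{r,c}(t)=\mathrm{Id}-(1-\lambda)\mu_r\,Dq\,M_r\,Dq^\top.\tag{4}$$
By Eq. 3, the symmetric matrix $A_{r,c}$ has its eigenvalues in $[\lambda^2,1]$, and in $[\lambda^2,2\lambda]$ when $\mu_r=1$. Hence, $A_c=A_{2,c}A_{1,c}$ is invertible and $\|A_c\|\le2\lambda$.

Let $x=(c+u,t)\in U_c$. Then $q(\sigma_1J(x))=c+A_{1,c}(t)u+O(\varepsilon^2)$, and Eq. 3 gives
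$$|A_{1,c}u|_\infty\le|u|_\infty+\lambda|u|\le\varepsilon\big(a_2+\tfrac1{32m}\big).$$
Since $a_3=a_2+\frac1{8m}$, we obtain $\sigma=\sigma_{2,c}\sigma_{1,c}$ on $J(U_c)$. Moreover,
$$J^{-1}\sigma J(x)=\big(c+A_c(t)u+O(\varepsilon^2),\;t+O(\varepsilon)\big),\qquad|A_c(t)u|\le\varepsilon\lambda\sqrt n.$$
By the choice of $\lambda$, the set $\sigma J(U_c)$ lies within distance $\varepsilon/(4L)$ of $\gamma_c$. Distinct arcs of $\Gamma$ are at least $\varepsilon/L$ apart.

**Step 4: Making the tubes thin and straight.** The arcs $\gamma_c$, $c\in C$, form a compact smooth family. Therefore, in a neighborhood of $\gamma_c(I_{1/2})$ whose size is independent of $c$ and $\varepsilon$, the nearest point of $\gamma_c$ is unique and depends smoothly on the point and on $c$. For $x$ near $\{c\}\times I_{1/2}$, write
$$\sigma_{2,c}\sigma_{1,c}J(x)=\gamma_c(s)+v,$$
where $\gamma_c(s)$ is the nearest point. Define
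$$N_c(s)=A_c(s)^{-1}Dq(\gamma_c(s)),\qquad\Theta_c(x)=N_c(s)\,v .$$
The matrix $N_c(s)$ has rank $n$, and its kernel is spanned by $\gamma_c'(s)$. At $x=(c,t)$, we have $s=t$ and $v=0$. Since $N_c\gamma_c'=0$, Eq. 4 gives
$$D\Theta_c(c,t)=A_c^{-1}\,Dq\,D\sigma_{2,c}\,D\sigma_{1,c}\,DJ=Dq\,DJ=\pi.$$
The function $\Theta_c$ does not depend on $\varepsilon$. By Taylor's formula, uniformly in $c$ and $t$,
$$\Theta_c(c+u,t)=u+O(|u|^2),\qquad\partial_t\Theta_c=O(|u|^2),\qquad D_u\Theta_c=\mathrm{Id}+O(|u|).\tag{5}$$

By assumption, some $H_0$ of length at most $k$ maps the arcs of $\Gamma$ onto disjoint intervals of the axis. Along $\gamma_c$, the matrices $D(\pi H_0)$ and $N_c$ have the same kernel. Hence, $B_cN_c=A\,D(\pi H_0)$ for a path $A$ in $GL_n^+$, where $B_c$ is the identity or a fixed reflection. We regard these paths as functions on the disjoint intervals, and join them into one smooth path, using that $GL_n^+$ is connected. Composing $H_0$ with the mapping from Lem. 4 gives $H$ such that, for all $c\in S$,
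$$\ell(H)\le k+46,\qquad\pi H(\gamma_c(s))=0,\qquad D(\pi H)(\gamma_c(s))=B_cN_c(s).$$

For $\tau\in(0,1)$, consider the strongly convex function
$$\tfrac12|y|^2-\tfrac{1-\tau}2\operatorname{dist}(y,\Gamma)^2=\tfrac\tau2|y|^2+(1-\tau)\max_{z\in\Gamma}\big(\langle z,y\rangle-\tfrac12|z|^2\big).$$
By Step 3, the nearest point of $\Gamma$ to a point of $\sigma J(U_c)$ lies on $\gamma_c$, and the function is smooth near that set. Lem. 1(b) gives a layer $T_\tau$ that acts on all of these sets by $\gamma_c(s)+v\mapsto\gamma_c(s)+\tau v$. Let $G=HT_\tau\sigma$, so that $\ell(G)\le k+53$. On $U_c$,
$$\tau^{-1}B_c^{-1}\pi GJ(x)=B_c^{-1}\int_0^1D(\pi H)\big(\gamma_c(s)+\theta\tau v\big)\,v\,d\theta .$$
With $\varepsilon$ fixed, this converges to $\Theta_c$ in $C^1(U_c)$ as $\tau\to0$.

**Step 5: Sliding.** Define $\eta_c:U_c\to\mathbb R^d$ by
$$\eta_c(b,t)=\big(c+\tau^{-1}B_c^{-1}\pi GJ(b,t),\;t\big).$$
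By Eq. 5, we can choose $\tau$ so small that $\eta_c^\varepsilon=\mathrm{Id}+O(\varepsilon)$ in $C^1$, for all $c\in S$. In the rescaled coordinates, the boxes have a fixed size and are convex. Thus, $\eta_c$ is an embedding. Its image contains $U_c'$ in its interior, and meets no other box $U'_{c'}$.

Let $\tilde R_j=\eta_c^{-1}R_j\eta_c$ on each $U_c$, and $\tilde R_j=\mathrm{Id}$ elsewhere. This is a diffeomorphism, because it is the identity near the boundary of each $U_c$. The derivative bounds from Step 2 give
$$\tilde R_j^\varepsilon=R_j^\varepsilon+O(\varepsilon)\quad\text{in }C^1(\mathbb R^d).\tag{6}$$
Since $R_j$ preserves $\pi$, the mapping $\tilde R_j$ preserves $\pi\eta_c$ on $U_c$. It therefore preserves $\pi GJ$ everywhere. In other words, $(GJ)\tilde R_j(GJ)^{-1}$ is single-coordinate. By Lem. 2(a),
$$\ell(J\tilde R_jJ^{-1})\le2\ell(G)+2\le2k+108.$$

**Step 6: Collecting the errors.** Let $\tilde R=\tilde R_m\cdots\tilde R_1$. Since $m=2d-1$, the bound on $\ell(J\tilde RJ^{-1})$ follows. By Eq. 6 and the derivative bounds, $(R^{-1}\tilde R)^\varepsilon=\mathrm{Id}+O(\varepsilon)$ in $C^1(\mathbb R^d)$. The rescaling is linear and does not change lengths. Hence, Lem. 2(c) gives $\ell(R^{-1}\tilde R)\le2d$, and Lem. 2(a) gives $\ell(\tilde R)\le2d+2$. Finally, $\sup|\tilde R-R|=O(\varepsilon)$. ∎

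**Lemma 7.** *Let $J$ be as in Lem. 6, and let $W\subset\mathbb R^n$ be a closed cube. Assume that $J$ agrees with a diffeomorphism $J_0$ near $W\times\{0\}$. Then, on every compact $K\subset W\times\mathbb R$, the mapping $J$ agrees with a diffeomorphism of length at most*
$$\ell(J_0)+2d+2+(2d-1)(2k+108).$$

**Proof.** Let $O\supset W\times\{0\}$ be an open set on which $J=J_0$. Cut off the vector field $-t\,\partial_t$ outside a large box. Its flow $R$, at a large time, maps $K$ into $O$. Choose $\tilde R$ from Lem. 6 with $\tilde R(K)\subset O$. On $K$, we have $J=(J\tilde RJ^{-1})^{-1}J_0\tilde R$. ∎

### A.3 Untying Arcs in Three Dimensions

**Lemma 8.** *Let $F(x_1,p)=(x_1,f_{x_1}(p))$ be an orientation-preserving diffeomorphism of $\mathbb R\times\mathbb R^2$. Then $\ell(F)\le664$.*

**Proof.** Fix a compact set $K$. After a translation, $K\subset W\times[1,\infty)$ with $W=[-a,a]^2$. At a cost of $2$, Lem. 2(b) lets us assume that $f_{x_1}(0)=0$ for all $x_1$.

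Apply Lem. 4 along the $x_1$-axis. We obtain $G$, of length at most $46$, such that $E=G^{-1}F$ fixes $[-a-2,a+2]\times\{0\}$ pointwise and has the derivative $\mathrm{Id}$ there. Let $\chi_1$ be a cutoff equal to $1$ on $[-a-1,a+1]$ and supported in $(-a-2,a+2)$. Let $\chi$ be a cutoff equal to $1$ near $0\in\mathbb R^2$. Then
$$E_0=\mathrm{Id}+\chi_1(x_1)\,\chi(p/r)\,(E-\mathrm{Id})$$
satisfies $\|DE_0-\mathrm{Id}\|=O(r)$. For small $r$, Lem. 2(c) shows that $F_0=GE_0$ has length at most $52$. It agrees with $F$ near $[-a,a]\times\{0\}$.

Let $\kappa(x)=(x_1,\rho(x_3)x_2,x_3)$, where $\rho>0$ is smooth, $\rho=1$ on $[1,\infty)$ and $\rho(0)$ is sufficiently small. Then $J=F\kappa$ agrees with $F$ on $K$, and with $J_0=F_0\kappa$ near $W\times\{0\}$. Since $J$ preserves $x_1$, Lem. 5(c) gives the hypothesis of Lem. 6 with $k=6$. By Lem. 7, the total length is at most $2+54+8+5\cdot120=664$. ∎

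The next proof removes the crossings of a diagram one at a time, in the spirit of Hotz (1960). We first choose the heights so that every removal preserves height. The entire sequence of removals is then a single mapping of the type in Lem. 8.

**Lemma 9.** *Every finite disjoint union of arcs in $\mathbb R^3$ is $670$-straightenable.*

**Proof.** By joining the arcs in general position, we may assume that there is one arc. Write it as $(z(s),c(s))\in\mathbb R\times\mathbb R^2$, $s\in[0,1]$, and call $z$ the height. After a generic rotation, $c$ is a regular diagram. That is, it is an immersion whose self-intersections are finitely many transversal double points, none of them at an endpoint. Each crossing has an upper and a lower parameter.

*Choosing the heights.* Choose $0=s_0<\dots<s_N=1$ such that all upper parameters lie in intervals $(s_{i-1},s_i)$ with $i$ odd, and all lower parameters lie in such intervals with $i$ even. Choose $\delta>0$ such that each interval is longer than $4\delta$, and no crossing parameter is within $2\delta$ of any $s_i$. We call $[s_i-\delta,s_i+\delta]\cap[0,1]$ the $i$-th *junction*.

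Let $h_i=(-1)^{i+1}i$. Choose a smooth function $\zeta$ that equals $h_i$ on $[s_{i-1}+\delta,s_i-\delta]$, and lies between $h_i$ and $h_{i+1}$ on the $i$-th junction. At each crossing, $\zeta$ is larger at the upper parameter than at the lower one.

There are smooth functions $\alpha>0$ and $\beta$ on $\mathbb R^2$ such that
$$\alpha(c(s))\,z(s)+\beta(c(s))=\zeta(s).$$
Indeed, away from the crossings we can locally take $\alpha=1$. Near a crossing, extend the old and the new heights smoothly from each of the two branches, and take the increasing affine function that matches both pairs. A partition of unity combines these local solutions. Thus, a single-coordinate mapping turns the arc into $(\zeta(s),c(s))$.

*Removing the crossings.* We construct diffeomorphisms $L_1,\dots,L_N$ that preserve height and orientation. The projection $c_i$ of the arc after $i$ steps will have the following properties:

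- It is an immersion, and it equals $c$ for $s\ge s_i-\delta$.
- Each of its self-intersections is a crossing of $c$ whose two parameters are both larger than $s_i$.

These hold for $c_0=c$. Assume that they hold for $i-1$. The two parameters of a crossing never lie in the same interval. Hence, $c_{i-1}$ is an embedding for $s\le s_i+\delta$, and this part of the curve avoids the images of the later junctions.

Choose a smooth function $\nu(s)$ that is positive for $s<s_i-3\delta/2$ and zero otherwise. Extend $\nu(s)c_{i-1}'(s)$ from that part of the curve to a compactly supported vector field on $\mathbb R^2$, which vanishes on the images of the later junctions. Its flow $\Phi^u$ fixes the images of junctions $i,\dots,N$ pointwise. For some large time $u_0$,
$$\Phi^{u_0}\big(c_{i-1}([0,s_i-\delta])\big)\subset c([s_i-2\delta,\,s_i-\delta]).\tag{7}$$

Let $Z_i$ be the closed interval with endpoints $h_{i-1}$ and $h_i$. It contains $\zeta([0,s_i-\delta])$, and every $h_l$ with $l>i$ is at distance at least $2$ from it. Let $\chi$ be smooth, equal to $u_0$ on $Z_i$, and zero at distance $1$ or more from $Z_i$. Define
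$$L_i(z,p)=\big(z,\Phi^{\chi(z)}(p)\big).$$
This mapping fixes every point of the arc with $s\ge s_i-\delta$, since such a point either belongs to one of the junctions $i,\dots,N$, or has a height $h_l$ with $l>i$. For $s\le s_i-\delta$, we have $c_i=\Phi^{u_0}c_{i-1}$, which is an embedding. By Eq. 7 and the choice of $\delta$, this part takes part in no self-intersection. This completes the induction.

The projection $c_N$ is an embedding. By Lem. 8, the composition $L_N\cdots L_1$ has length at most $664$, regardless of $N$. Applying Lem. 5(a) gives a total of $2+664+4=670$. ∎

### A.4 Proof of Thm. 1

**Upper bound.** By Lems. 5(b) and 9, every finite disjoint union of arcs is $k$-straightenable, with $k=4$ for $d\ge4$ and $k=670$ for $d=3$.

Fix $F$ and $K$. After composing with affine mappings, we may assume that $K\subset W\times[1,\infty)$ for a cube $W$ centered at $0$, and that $F(0)=0$ and $DF(0)=\mathrm{Id}$. Let $F_0=\mathrm{Id}+\chi(x/r)(F-\mathrm{Id})$, where $\chi$ is a cutoff equal to $1$ near $0$. Then $\|DF_0-\mathrm{Id}\|=O(r)$, so $\ell(F_0)\le2d$ for small $r$.

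Let $\kappa(b,t)=(\rho(t)b,t)$, where $\rho>0$ is smooth, $\rho=1$ on $[1,\infty)$ and $\rho(0)$ is sufficiently small. Then $J=F\kappa$ agrees with $F$ on $K$, and with $J_0=F_0\kappa$ near $W\times\{0\}$. Since $\ell(J_0)\le2d+2$, Lem. 7 gives
$$\ell(F)\le4d+4+(2d-1)(2k+108).$$
This equals $236d-112$ for $d\ge4$, and $7256$ for $d=3$. The upper bounds follow from Eq. 1.

**Lower bound.** We count Taylor coefficients, as in Hilbert's argument about superpositions. Suppose that $F=\nabla\varphi_{d-1}\circ\dots\circ\nabla\varphi_1$ near $0$. Consider the Taylor coefficients of $F$ at $0$ of orders $1,\dots,r$. They are polynomials in the coefficients of orders $2,\dots,r+1$ of the potentials, taken at the successive images of $0$. As $r\to\infty$, the ratio $\binom{d+r+1}d\big/\binom{d+r}d$ tends to $1$. Hence, for large $r$,
$$(d-1)\binom{d+r+1}d<d\left(\binom{d+r}d-1\right).$$
The attainable coefficient vectors thus lie in a polynomial image of a space of smaller dimension, which is a null set. On the other hand, every coefficient vector near that of the identity belongs to a diffeomorphism, obtained by adding a small cut-off polynomial to the identity. So $d-1$ layers do not suffice. ∎

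### A.5 Proofs of the Corollaries

**Proof of Cor. 1.** We use the following theorem of Burago et al. (2008) and Tsuboi (2008). In the group of smooth diffeomorphisms of $\mathbb R^d$ that have a compactly supported isotopy to the identity, every element is a product of two commutators $[f,g]=fgf^{-1}g^{-1}$. The reduction to conjugates below also follows their work.

Let $B$ be a ball about $0$ that contains the supports of the four mappings in these commutators. There is a compactly supported layer $T$ with $T(B)\cap B=\emptyset$. To obtain it, take $\mathrm{Id}+\delta\nabla\psi$, where $\psi$ is compactly supported, $\psi=x_1$ near $0$ and $\delta$ is small, and conjugate by a large dilation.

The mapping $Tf^{-1}T^{-1}$ is supported in $T(B)$, so it commutes with $g$. Therefore, $[f,g]=[[f,T],g]$, which is a product of four conjugates of $T^{\pm1}$. A conjugate $hT^{\pm1}h^{-1}$ depends only on the restriction of $h$ to $\operatorname{supp}T$. By Thm. 1, we can replace $h$ by a composition of $\mathcal D(d)$ layers. Each of the eight conjugates is then a composition of $2\mathcal D(d)+1$ layers on all of $\mathbb R^d$. ∎

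**Proof of Cor. 2.** If differentiable convex functions converge pointwise on $\mathbb R^d$ to a differentiable convex function, then their gradients converge locally uniformly (Rockafellar, 1970, Thm. 25.7). Apply this to each potential given by Thm. 1. Locally uniform convergence of continuous mappings is preserved by finite compositions. ∎

**Proof of Cor. 3.** By Lem. 1(a), we may assume that each potential $\varphi$ given by Thm. 1 is strongly convex. Then $T^{(i)}=(\partial_1\varphi,\dots,\partial_i\varphi,x_{i+1},\dots,x_d)$ is an orientation-preserving diffeomorphism. The $d$ mappings $T^{(i)}(T^{(i-1)})^{-1}$ are single-coordinate and increasing, and their composition is $\nabla\varphi$. ∎

### A.6 Proof of Thm. 2

In this proof, $\pi$ denotes the usual constant. Let $G_i$ be the composition of the first $i$ factors, with $G_0=\mathrm{Id}$. For $r\in[1/2,1]$, let $v_i(r)=G_i(r)-G_i(0)\ne0$. Since no chord is reversed, the angle from $v_{i-1}(r)$ to $v_i(r)$ is a continuous function with values in $(-\pi,\pi)$. The sum $\Omega(r)$ of these angles is a continuous argument of $v_k(r)$, and $|\Omega(r)|\le k\pi$.

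We also have $|v_k(r)-F_N(r)|<1/2\le|F_N(r)|$. Hence, the angle $e(r)$ from $F_N(r)$ to $v_k(r)$ is continuous, with values in $(-\pi/2,\pi/2)$. The function $\Omega(r)-Nr^2-e(r)$ is continuous and takes values in $2\pi\mathbb Z$, so it is constant. Comparing $r=1/2$ with $r=1$ gives $3N/4\le2k\pi+\pi$. ∎
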